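\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Elementary Analysis of a Gradient Step under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case guarantees found by performance estimation usually come with proofs in
the form of semidefinite certificates. A recent example is Krivchenko's bound on
the error after one gradient step for convex $(L_0,L_1)$-smooth functions. It has
four parameter regimes, each proved with its own numerically inferred multipliers.
This paper derives all four from one application of the Cauchy--Schwarz inequality
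and a comparison of two parabolas, with the same constants and parameter ranges.
The argument also gives an explicit contraction factor and determines when the
bounds are attained.
\end{abstract}

\section{Introduction}

We are interested in gradient descent for the problem
\[
  \min_{x\in\R^d} f(x),
\]
with $f$ convex and differentiable. When $\nabla f$ is Lipschitz, the textbook
analysis \cite{Nesterov} gives the right order of convergence. Exact constants come
from the Performance Estimation Problem (PEP) framework \cite{DT,THG}, in which the
worst case is the value of a semidefinite program.

The $(L_0,L_1)$-smoothness condition \cite{Zhang,Chen} lets the curvature grow with
the gradient. Convex problems of this kind are treated in
\cite{Gorbunov,Vankov,Lobanov}. In particular, \cite{Lobanov} obtains the linear
rate $1-\frac1{4L_1R}$ while $\|\nabla f(x^k)\|\ge L_0/L_1$, where $R$ is the
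initial distance to a minimizer. Krivchenko \cite{K} brought PEP to this setting by
freezing the local smoothness constants. The outcome is a template problem, G-PEP,
for one step with prescribed error and gradient norm. The main result of \cite{K},
stated there as Theorems~2 and~3, is a closed-form bound on its value.

The only proof of that result known to us is the original one. It lists four sets
of multipliers, inferred from numerical solutions, for up to seven constraints. For
each set the reader must expand a weighted sum, check the signs of the multipliers,
and check that the remaining quadratic form in three vectors is positive
semidefinite.

Our goal is a proof without certificates. The idea is to look at one number, the
norm $t$ of the \emph{new} gradient. If $t$ is large, the step has decreased $f$ by
a large amount. If $t$ is small, the new point is nearly optimal. Each statement
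bounds the new error by a parabola in $t$, and the worst case is either the crossing
point of the parabolas or the vertex of the second one.

The ingredients have precedents. Bounding the error by gradient norm times distance
is classical \cite{Nesterov}. A decrease inequality containing both gradients
underlies the elementary tight analysis of smooth gradient descent by Teboulle and
Vaisbourd \cite{TV}. Enclosing the minimizer in a ball around a gradient step is
familiar from geometric descent \cite{BLS}. We use the same constraints as \cite{K},
and our vector $x-sg$ is implicit in the rank-one matrices of that paper. A
different way to simplify PEP proofs is to search for sparser certificates
\cite{Simple}; the one-step bound treated there does not involve a prescribed
gradient norm or distance.

\paragraph{Contributions.}
\begin{itemize}
\item We prove Theorems~2 and~3 of \cite{K} in full (Theorem~\ref{thm:main}). The
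whole proof is Lemma~\ref{lem:key} followed by two substitutions, and it uses no
outside result.
\item From the same lemma we obtain an explicit contraction factor without
maximizing over the initial error (Section~\ref{sec:contraction}).
\item We determine when the bounds equal the value of the template, a question
examined numerically in \cite{K} (Appendix~\ref{app:exact}).
\end{itemize}

\section{Preliminaries}

The norm on $\R^d$ is Euclidean. The two assumptions below are needed only to apply
the template to functions. Theorem~\ref{thm:main} itself concerns a finite system of
inequalities.

\begin{assumption}[Convexity]\label{as:convex}
The function $f:\R^d\to\R$ is convex, differentiable, and has a minimizer $x_*$.
\end{assumption}

\begin{assumption}[Symmetric $(L_0,L_1)$-smoothness]\label{as:smooth}
There are $L_0>0$ and $L_1\ge0$ such that for all $u,v\in\R^d$
\[
 \|\nabla f(u)-\nabla f(v)\|\le
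 \Big(L_0+L_1\sup_{w\in[u,v]}\|\nabla f(w)\|\Big)\|u-v\|.
\]
\end{assumption}

Let $\nu\approx0.567$ be the solution of $\nu e^\nu=1$. The method under study is
$(L_0,L_1)$-GD:
\begin{equation}\label{eq:gd}
 x^{k+1}=x^k-\frac{\nu}{L_0+L_1\|\nabla f(x^k)\|}\,\nabla f(x^k).
\end{equation}

\section{Inequalities for $(L_0,L_1)$-smooth convex functions}

Write $M(u,v):=(L_0+L_1\|\nabla f(v)\|)\,e^{L_1\|u-v\|}$.

\begin{lemma}[{\cite[Proposition~1]{Chen}}]\label{lem:chen}
Under Assumption~\ref{as:smooth},
$\|\nabla f(u)-\nabla f(v)\|\le M(u,v)\|u-v\|$ for all $u,v$.
\end{lemma}

The next inequality is \cite[Lemma~3]{K}. For completeness we prove it by the usual
cocoercivity argument, as in \cite{Nesterov,Gorbunov,K}.

\begin{lemma}\label{lem:two}
Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, for all $u,v$,
\[
 f(v)\ge f(u)+\ip{\nabla f(u)}{v-u}+\frac{\|\nabla f(v)-\nabla f(u)\|^2}{2M(u,v)}.
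\]
\end{lemma}

\begin{proof}
Put $M=M(u,v)$ and $w=v-(\nabla f(v)-\nabla f(u))/M$. Lemma~\ref{lem:chen} gives
first $\|w-v\|\le\|u-v\|$, and then $\|\nabla f(y)-\nabla f(v)\|\le M\|y-v\|$ for
$y\in[v,w]$. By convexity and integration along this segment,
\[
 f(u)+\ip{\nabla f(u)}{w-u}\le f(w)\le
 f(v)+\ip{\nabla f(v)}{w-v}+\tfrac M2\|w-v\|^2 .
\]
Substituting $w$ gives the claim.
\end{proof}

\section{The PEP template and its solution}

Fix positive parameters $l_0,l_1,l_2,R,G,F$. The variables are $x,g,h\in\R^d$ and
$F_+\in\R$. They stand for $x^k-x_*$, $\nabla f(x^k)$, $\nabla f(x^{k+1})$ and
$f(x^{k+1})-f(x_*)$, where $x^{k+1}=x^k-g/l_1$, while $F$ stands for
$f(x^k)-f(x_*)$. Put $t:=\|h\|$. In this notation, the problem G-PEP of \cite{K} is
to maximize $F_+$ subject to $\|x\|\le R$, $\|g\|=G$ and
\begin{subequations}
\begin{align}
 \ip gx&\ge F+\frac{G^2}{2l_0},\label{eq:a}\\
 \ip h{x-g/l_1}&\ge F_++\frac{t^2}{2l_0},\label{eq:b}\\
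 F&\ge F_++\frac{\ip hg}{l_1}+\frac{\|h-g\|^2}{2l_1},\label{eq:c}\\
 F_+&\ge F-\frac{G^2}{l_1}+\frac{\|h-g\|^2}{2l_1},\label{eq:d}\\
 F&\ge\frac{G^2}{2l_2},\qquad F_+\ge\frac{t^2}{2l_2}.\label{eq:e}
\end{align}
\end{subequations}
We first recall why the template covers the method. The two monotonicity properties
that this requires (compare \cite{Gorbunov}) are derived along the way.

\begin{lemma}\label{lem:feasible}
Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, a step \eqref{eq:gd} from a
point with error $F$, gradient norm $G$ and $\|x^k-x_*\|\le R$ is feasible for G-PEP
with
\[
 l_0=L_0e^{L_1R},\qquad l_1=(L_0+L_1G)/\nu,\qquad l_2=(L_0+L_1G)e^{L_1R}.
\]
\end{lemma}

\begin{proof}
Since $L_1\|x^{k+1}-x^k\|\le\nu$, we have $M(x^{k+1},x^k)\le l_1$. So
Lemma~\ref{lem:two} gives \eqref{eq:c}, that is, $F-F_+\ge(G^2+t^2)/(2l_1)$. By
convexity $F-F_+\le G^2/l_1$, hence $t\le G$. Also $\ip gx\ge F\ge G^2/(2l_1)$,
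hence $\|x-g/l_1\|\le\|x\|\le R$. Therefore $M(x^k,x^{k+1})\le l_1$,
$M(x^i,x_*)\le l_0$ and $M(x_*,x^i)\le l_2$ for $i=k,k+1$. Lemma~\ref{lem:two} now
gives the other constraints.
\end{proof}

We turn to the solution of the template. Set
\[
 r:=\frac{l_1}{l_0},\qquad \gamma:=F-\frac{G^2}{2l_1},\qquad \delta:=\gamma-F_+ .
\]
The ordinary descent lemma says $F_+\le\gamma$, so $\delta$ is the additional
decrease, which we want to bound from below. Dividing $F,F_+,G,g,h,l_0,l_1,l_2$ by
the same positive number preserves the constraints and the statement of
Theorem~\ref{thm:main}. We may therefore take $l_1=1$.

\begin{lemma}[Two parabolas]\label{lem:key}
Let $l_1=1$, $s\in[0,1]$ and $m:=1+r-s$. At any feasible point of G-PEP, the number
$D:=\sqrt{R^2-2s\gamma-smG^2}$ is real and
\begin{equation}\label{eq:key}
 \delta\ge\frac{t^2}2,\qquad s\delta\ge\gamma-q(t),
 \qquad\text{where } q(u):=Du-\frac m2u^2 .
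\end{equation}
Consequently, if $s>0$,
\begin{align}
 F_+&\le\gamma-\frac1s\Big(\gamma-\frac{D^2}{2m}\Big),\label{eq:vertex}\\
 F_+&\le\gamma-\frac{\tau^2}2\quad\text{for any }\tau\in[0,D/m]
 \text{ with }\gamma=D\tau-\frac{m-s}2\tau^2.\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
After expanding $\|h-g\|^2$, constraints \eqref{eq:c} and \eqref{eq:d} read
$\delta\ge t^2/2$ and $\ip hg\ge\delta+t^2/2$. Constraint \eqref{eq:a} reads
$\ip gx\ge\gamma+(1+r)G^2/2$, so $\|x-sg\|^2\le R^2-2s\gamma-smG^2$. By the
Cauchy--Schwarz inequality and \eqref{eq:b},
\begin{equation}\label{eq:cs}
\begin{aligned}
 Dt\ge\ip h{x-sg}&=\ip h{x-g}+(1-s)\ip hg\\
 &\ge\Big(\gamma-\delta+\frac r2t^2\Big)+(1-s)\Big(\delta+\frac{t^2}2\Big)
 =\gamma-s\delta+\frac m2t^2 .
\end{aligned}
\end{equation}
This proves \eqref{eq:key}. The parabola $q$ increases on $[0,D/m]$ to its maximum
$D^2/(2m)$, which gives \eqref{eq:vertex}. For \eqref{eq:cross}, if $t\ge\tau$ then
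$\delta\ge t^2/2\ge\tau^2/2$, and if $t\le\tau$ then
$s\delta\ge\gamma-q(\tau)=s\tau^2/2$.
\end{proof}

Parts (i) and (ii) of the next theorem are Theorems~2 and~3 of \cite{K}. The other
restrictions on the parameters listed there are not needed.

\begin{theorem}\label{thm:main}
Every feasible point of G-PEP satisfies the following bounds.

\emph{(i)} Let $l_0\ge l_1$ and
$A:=\frac{l_1R^2}2+(1-r^2)\frac{G^2}{8l_1}-\frac{1+r}2F$. Then
\begin{align}
 F_+&\le\frac{2l_1R^2}{(1+r)^2}+\frac{1-r}{1+r}\,\frac{G^2}{l_1}
      +\Big(1-\frac4{1+r}\Big)F,\label{eq:v1}\\
 F_+&\le\gamma\Big(1-\frac\gamma{4A}\Big)\qquad\text{if}\quad
 F<\frac13\Big[\frac{2l_1R^2}{1+r}+(2-r)\frac{G^2}{2l_1}\Big].\label{eq:c1}
\end{align}

\emph{(ii)} Let $l_0<l_1$, $\alpha:=\frac{l_1R^2}2-(r-1)\frac{G^2}{2l_1}-F$ and
$\beta:=\frac{l_1R^2}2-rF$. Then
\begin{align}
 F_+&\le\frac\alpha r=\frac{l_0R^2}2-\Big(1-\frac1r\Big)\frac{G^2}{2l_1}-\frac Fr,
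 \label{eq:v2}\\
 F_+&\le\gamma-\Big(\frac{\sqrt\alpha-\sqrt\beta}{r-1}\Big)^2\qquad\text{if}\quad
 F<\frac{(r+1)l_1R^2+G^2/l_1}{2(r^2+r+1)}.\label{eq:c2}
\end{align}
\end{theorem}

\begin{proof}
Take $l_1=1$. Note that $\gamma=F_++\delta\ge0$ by \eqref{eq:e} and \eqref{eq:key}.

(i) Apply Lemma~\ref{lem:key} with $s=m=(1+r)/2$, so that
$D^2=R^2-2s\gamma-s^2G^2=2A$. The right side of \eqref{eq:vertex} is
$\frac{R^2}{2s^2}+(\frac1s-1)G^2+(1-\frac2s)F$, which is \eqref{eq:v1}. The
condition in \eqref{eq:c1} says $3\gamma<R^2/s-sG^2$, that is, $s\gamma<D^2$. Then
$D>0$ and \eqref{eq:cross} applies with $\tau=\gamma/D$, giving \eqref{eq:c1}.

(ii) Apply Lemma~\ref{lem:key} with $s=1$ and $m=r$, so that $D^2=2\alpha$ and
\eqref{eq:vertex} is \eqref{eq:v2}. We have
\[
 \alpha-\beta=(r-1)\gamma,\qquad
 r^2\beta-\alpha=\frac{r-1}2\big[(r+1)R^2+G^2-2(r^2+r+1)F\big].
\]
Under the condition in \eqref{eq:c2} we thus have $0<\beta\le\alpha<r^2\beta$. The
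quadratic equation in \eqref{eq:cross} has discriminant $D^2-2(r-1)\gamma=2\beta$.
Its smaller root $\tau=(\sqrt{2\alpha}-\sqrt{2\beta})/(r-1)$ lies in $[0,D/r]$,
because $D/r<\sqrt{2\beta}\le D$. This gives \eqref{eq:c2}.
\end{proof}

In \cite{K}, the bound \eqref{eq:c2} is printed as $wQ+\gamma\frac{r-w}{r-1}$, where
$w=\sqrt{\alpha/\beta}$ and $Q$ is the square in \eqref{eq:c2}. This is the same
number as $\gamma-Q$. Indeed, $\gamma=\beta\frac{w^2-1}{r-1}$ and
$Q=\beta\frac{(w-1)^2}{(r-1)^2}$, so $\gamma\frac{w-1}{r-1}=(w+1)Q$.

\section{Contraction rate of one iteration}\label{sec:contraction}

In \cite{K} the contraction factor is found by dividing the bounds by $F$ and
maximizing over $F$. We can instead eliminate $D$ directly from \eqref{eq:key}. Let
$\rho:=l_1R/G$.

\begin{lemma}\label{lem:contr}
Let $s=\min\{1,\frac{1+r}2\}$, $m=1+r-s$ and $E=\rho^2-sm$. Every feasible point of
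G-PEP satisfies
\[
 \frac{F_+}F\le\frac E{E+\lambda},\qquad
 \lambda:=1+\frac r2+\sqrt{\Big(1+\frac r2\Big)^2-sm+E}.
\]
\end{lemma}

\begin{proof}
Take $l_1=1$. Then $EG^2=D^2+2s\gamma\ge0$ and $sm<1+r$, so $\lambda>1+r=s+m$. By
its definition, $\lambda$ satisfies $(\lambda-s)(\lambda-m)=\lambda+E$. Insert
$Dt\le\frac{D^2}{2(\lambda-s)}+\frac{\lambda-s}2t^2$ into the second inequality of
\eqref{eq:key}, and then use the first:
\[
 \gamma\le(\lambda-m)\delta+\frac{EG^2-2s\gamma}{2(\lambda-s)},
 \qquad\text{that is,}\qquad
 \lambda\gamma\le(\lambda+E)\delta+\frac{EG^2}2 .
\]
Adding $\lambda G^2/2$ to both sides gives $\lambda F\le(\lambda+E)(F-F_+)$.
\end{proof}

For $l_0\ge l_1$ this factor is the maximum studied in \cite[Lemma~6]{K}, namely that
of the bound \eqref{eq:c1} divided by $F$, over the values of $F$ in its range with
$0\le\gamma\le(\rho-s)G^2$ (here $l_1=1$ and $E>0$).\footnote{The formula printed
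there for the maximizer $\phi_*$ appears to have an extra factor $1/2$ in its first
term. We compare with the maximum itself.} The maximum is at most our factor,
because the proof above applies to $(t,\delta)=(\tau,\tau^2/2)$. Equality holds at
$\gamma=EG^2/(\lambda+s)$, where $D^2=(\lambda-s)\gamma$. This point is in the range,
since $\lambda>2s$ and $\lambda^2-\rho^2=(2+r)\lambda-2s^2>0$.

For $l_0<l_1$, \cite[Lemma~7]{K} leaves the corresponding maximum for \eqref{eq:c2}
implicit. That statement follows from Theorem~\ref{thm:main}(ii), since
$\alpha/(rF)$ decreases in $F$ and the two bounds agree at the threshold. In this
case our explicit factor can be larger than the implicit one.

Finally, the comparison with the rate $1-\frac1{4L_1R}$, made through plots in
\cite{K}, has a short analytic counterpart.

\begin{lemma}
In the setting of Lemma~\ref{lem:feasible}, if $L_1>0$ and $G\ge L_0/L_1$, then
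\[
 \frac{F_+}F\le1-\frac1{\sqrt{1+\rho^2}}\le1-\frac\nu{\sqrt5\,L_1R}<1-\frac1{4L_1R}.
\]
\end{lemma}

\begin{proof}
With $l_1=1$ and $s=0$, \eqref{eq:key} and the Cauchy--Schwarz inequality in $\R^2$
give
\[
 F\le\rho\,Gt+\frac{G^2-t^2}2\le\sqrt{1+\rho^2}\;\frac{G^2+t^2}2
 \le\sqrt{1+\rho^2}\,(F-F_+).
\]
In the original units, $G\ge L_0/L_1$ gives $\rho\le2L_1R/\nu$. By
Lemma~\ref{lem:chen}, $L_0/L_1\le G\le L_0Re^{L_1R}$, so $L_1R\ge\nu$. Hence
$1+\rho^2\le5(L_1R/\nu)^2$, and $\sqrt5/\nu<4$.
\end{proof}

As in \cite{K}, this compares guarantees for different step sizes: \cite{Lobanov}
has $1$ in place of $\nu$ in \eqref{eq:gd}, under a stronger smoothness assumption.

\section{Conclusion}

The four bounds of \cite{K} are the vertex bound and the crossing bound for one pair
of parabolas, taken at two values of $s$. The thresholds between regimes mark the
moment when the crossing point reaches the vertex. The loss caused by freezing the
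smoothness constants remains, and we do not claim that the bounds are exact over
$(L_0,L_1)$-smooth functions.

\appendix
\section{Exactness of the template bounds}\label{app:exact}

Worst cases are obtained by forcing equality in \eqref{eq:cs}. Take $l_1=1$,
$s=\min\{1,\frac{1+r}2\}$ and $m=1+r-s$, so that $m\ge s$ and $(1-s)(m-s)=0$. We
speak of the \emph{crossing regime} when the condition in \eqref{eq:c1} (for
$r\le1$) or \eqref{eq:c2} (for $r>1$) holds, and let $B$ be that bound. Otherwise we
are in the \emph{vertex regime}, and $B$ is the bound \eqref{eq:v1} or
\eqref{eq:v2}. By the proof of Theorem~\ref{thm:main}, the vertex regime is in both
cases $\gamma\ge(m+s)D^2/(2m^2)$.

\begin{theorem}
Let $d\ge2$, $l_2\ge l_0$, and
$\max\{1,1/l_2\}\,G^2/2\le F\le RG-rG^2/2$ (this range is necessary for
feasibility). Then some feasible point of G-PEP has $F_+=B$, except possibly in the
vertex regime with $r<1$. In that case such a point exists if and only if
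$B\ge D^2/(2m^2l_2)$.
\end{theorem}

\begin{proof}
Choose $x,g$ with $\|x\|=R$, $\|g\|=G$ and equality in \eqref{eq:a}. Then $z:=x-sg$
has $\|z\|=D$ and $\ip zg=\gamma+(m-s)G^2/2$. In the crossing regime let
$h=\tau z/D$, with $\tau$ from the proof of Theorem~\ref{thm:main}; its construction
needs only $\gamma\ge0$ and $D^2\ge0$. In the vertex regime let $h=z/m$. Define
$\delta$ by $s\delta=\gamma-q(t)$, so that $F_+=B$.

Constraint \eqref{eq:c} is $\delta\ge t^2/2$. It is an equality in the crossing
regime, and it is the defining inequality of the vertex regime.

The slack in \eqref{eq:d} is $\sigma:=\ip hg-\delta-t^2/2$. The formula for $\ip zg$
gives
\[
 \sigma=\frac{(m-s)\,\tau\,(G^2-\tau^2)}{2D}\quad\text{(crossing)},\qquad
 \sigma=\frac{(m-s)\|g-h\|^2}{2s}\quad\text{(vertex)}.
\]
In the crossing regime with $m>s$, the number $\tau$ is the smaller root of
$\gamma-Du+(m-s)u^2/2$. At $u=G$ this polynomial equals $\ip zg-DG\le0$, so
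$\tau\le G$. Thus $\sigma\ge0$ in all cases. The two ends of \eqref{eq:cs} are equal,
$Dt=\ip hz$ and $(1-s)\sigma=0$, so \eqref{eq:b} holds with equality.

It remains to check $F_+\ge t^2/(2l_2)$. If $\delta=t^2/2$ or $s=1$, then
$t\le D/m$ gives
\[
 F_+=q(t)-\frac{1-s}2t^2\ge\frac{m+s-1}2t^2=\frac{t^2}{2l_0}\ge\frac{t^2}{2l_2}.
\]
This covers everything but the vertex regime with $r<1$, where the remaining
constraint is the stated condition. That condition is also necessary, because
equality in \eqref{eq:vertex} forces $t=D/m$.
\end{proof}

By \cite{THG}, finitely many triples $(x_i,g_i,f_i)$ come from an $L$-smooth convex
function if and only if
$f_i\ge f_j+\ip{g_j}{x_i-x_j}+\|g_i-g_j\|^2/(2L)$ for all $i,j$. For
$l_0=l_1=l_2=L$ these are the constraints \eqref{eq:a}--\eqref{eq:e}. Hence, for
$d\ge2$, Theorem~\ref{thm:main}(i) with $r=1$, which is \cite[Theorem~4]{K}, gives
the exact worst case of one step of size $1/L$ on $L$-smooth convex functions, as
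conjectured there.

\end{document}
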